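\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{Proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rise}{\operatorname{rise}}
\newcommand{\fall}{\operatorname{fall}}
\newcommand{\OSu}{\mathrm{OS}_{\uparrow}}
\newcommand{\OSb}{\mathrm{OS}_{\updownarrow}}
\newcommand{\OSl}{\mathrm{OS}_{\mathrm{lin}}}

\begin{document}

\title{Overshoot limitations for arbitrary causal error feedback under monotone references}
\author{Claude}
\date{Autonomous unpublished manuscript}
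\maketitle

\begin{abstract}
We derive limits on overshoot that bind every causal error-feedback controller, whether nonlinear, time-varying or hybrid. The plant is scalar, linear and strictly proper, with a delay $\tau\ge0$, simple right half-plane poles $p_i$ and zeros $z_j$, and none on the imaginary axis. Overshoot is measured in the worst case over monotone references and small initial states; for a linear controller this is the usual step overshoot.

If there is at most one $z_j$, no causal controller improves on the linear limit, whatever the poles. If all $p_i$ and $z_j$ are real and $X=(\sum p_i)(\tau+\sum 1/z_j)<1$, then every causal controller has overshoot at least $X/9$, while the linear limit is at most $4X(1+X)/(1-X)$, at every plant order. For rising references we also find the exact nonlinear limit for all such plants with a single unstable pole. It can lie strictly below the linear limit.
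\end{abstract}

\section{Introduction}

This paper asks how much of the overshoot of a feedback loop is forced by the plant, and how much is due to the linearity of the controller. The setting is the continuous-time {\scriptsize SISO} loop with one degree of freedom, in which the controller measures only the tracking error.

For linear controllers, classical inequalities bound the overshoot in terms of individual poles and zeros \cite{Mid}. Exact limits were obtained by duality in \cite{HEHW} for discrete time, and by Wenczel and Hill \cite{WH} for continuous time. The latter express the least overshoot, undershoot, amplitude and fluctuation as maxima over exponential sums. They show that slow oscillatory poles and zeros do not affect overshoot, and they solve the first-order case in closed form. Two questions remain. Do these limits apply to controllers that are not linear? And how large are they, in terms of the poles and zeros, for a plant of high order?

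There is reason for doubt on the first point. Reset, variable-gain and hybrid controllers can violate linear overshoot constraints \cite{BHC,HWN,ZNTH,EHHN}. Those results concern the response to a single step. For induced norms, which take a worst case over inputs, more is known. Nonlinear control gives no advantage in $H_\infty$ \cite{KP}, while in $\ell_1$ it gives none for some plants \cite{DS} and a strict advantage for others \cite{St}. We know of no corresponding theory for overshoot.

The step overshoot of a linear loop is also its worst relative overshoot over all monotone references, and a small initial state perturbs the response only slightly. We take this property as the definition of overshoot for a general controller. The dual variable of \cite{WH} then has a physical meaning: reversed in time, it is the velocity of a reference that the controller confuses with a free motion of the plant. Hiding a growing exponential from the controller is the idea behind the Hankel-operator bound of $H_\infty$ theory. Here the hidden signal must also be monotone. In this way we show that, for plants with at most one right half-plane zero, the linear limit is the limit for all causal controllers (Theorem~\ref{thm:onezero}). With references of bounded variation, the same holds for the whole trade-off between overshoot and undershoot.

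On the second question, suppose the right half-plane poles and zeros are real. Theorem~\ref{thm:product} shows that the linear and nonlinear limits both agree, within absolute constants, with
\[
X=\Big(\sum_i p_i\Big)\Big(\tau+\sum_j \frac1{z_j}\Big)
\]
whenever $X\le1/2$. The first sum is the one in the Bode sensitivity integral \cite{FL}, and the second governs the least integral-square tracking error \cite{QD}. The proof needs a monotone exponential sum whose logarithmic slope is comparable to $\sum p_i$. Erd\'elyi \cite{Erd} obtained this for $n$ exponents with the loss of a factor $\log n$, and Lemma~\ref{lem:steep} removes that factor.

Finally, we identify cases in which nonlinearity does help. If only rising references matter, it can remove the effect of oscillatory zeros that constrain every linear design (Theorem~\ref{thm:osc}), and we find the exact limit for a single unstable pole (Theorem~\ref{thm:onepole}). If both directions matter and there is a real unstable pole, then, apart from a borderline configuration, overshoot can be made arbitrarily small only when a linear controller can do it (Theorem~\ref{thm:zero}).

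\section{Mathematical Preliminaries}

\subsection{basic notation}

Signals vanish for $t<0$. The Laplace transform of $\psi$ is $\hat\psi$, convolution is denoted by $*$, and integrals without limits are over $[0,\infty)$. We put $x^\pm=\max(\pm x,0)$ and $0\cdot\infty=0$. The smooth functions with compact support in an interval $I$ form $C_c^\infty(I)$.

An \emph{exponential sum} is a real function $G(t)=\sum c_\lambda e^{-\lambda t}$ with finitely many exponents $\lambda$, all having $\re\lambda>0$. It is defined for all real $t$, and $\hat G(s)$ means the rational function $\sum c_\lambda/(s+\lambda)$. We call $G$ a \emph{density} if $G\ge0$ on $[0,\infty)$ and $\int G=1$.

\subsection{exponential sums}

We use three known facts.
\begin{enumerate}
\item[(E1)] A nonzero exponential sum with $n$ real exponents has at most $n-1$ real zeros, counted with multiplicity.
\item[(E2)] If a nonzero exponential sum is nonnegative for large $t$, then one of its exponents of least real part is real \cite[Lemma 4.4]{WH}.
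\item[(E3)] Given $2r+1$ distinct positive numbers $q$, there are nodes $0=t_0<t_1<\dots<t_r$ and weights $\omega_k>0$ such that $\sum_k\omega_ke^{-qt_k}=1/q$ for each $q$.
\end{enumerate}
Fact (E3) is the existence of a principal representation \cite[Chapter II]{KS}. It is applied, with $x=e^{-t}$, to the Chebyshev system $x^{q-q_{\min}}$ and the measure $x^{q_{\min}-1}dx$ on $[0,1]$.

The next lemma is the form of duality that we need.

\begin{lem}\label{lem:interp}
Let $\ell$ be a linear functional on a finite-dimensional space $S$ of exponential sums, let $m,M\in[0,\infty]$, and suppose that
\[
\ell(G)\ge-m\int G^+-M\int G^-\qquad(G\in S).
\]
Let $\tau\ge0$, and let $\varphi$ be smooth with $-m\le\varphi\le M$ on $[0,\tau]$. Then for each $\eps>0$ there is $\psi\in C_c^\infty[0,\infty)$, equal to $\varphi$ near $[0,\tau]$, such that $-m-\eps\le\psi\le M+\eps$ and $\int\psi(\tau+s)G(s)\,ds=\ell(G)$ on $S$.
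\end{lem}

\begin{Proof}
The functions $\psi_0\in C_c^\infty(\tau,\infty)$ with $-m\le\psi_0\le M$ define a convex set of functionals on $S$. Its infimum at $G$ is $-m\int G^+-M\int G^-$, so by separation $\ell$ lies in its closure. Choose $\psi_0$ whose functional is close to $\ell$. Add $\chi\varphi$, where the cutoff $\chi$ equals $1$ near $[0,\tau]$ and falls to $0$ shortly after $\tau$, before the support of $\psi_0$ begins. The remaining error in the functional is arbitrarily small. Remove it with a fixed linear right inverse $S^*\to C_c^\infty(\tau+1,\tau+2)$.
\end{Proof}

\section{Problem Formulation}

\subsection{the feedback loop}

Throughout, the plant is $P(s)=e^{-s\tau}P_0(s)$, where $\tau\ge0$ and $P_0\ne0$ is real-rational and strictly proper. It has no poles or zeros on the imaginary axis. Its right half-plane poles and zeros are simple, and form the sets $\PP$ and $\ZZ$. The output is
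\[
y=f+v,\qquad v=Pu,\qquad f(t)=\sum_{p\in\PP}a_pe^{pt}.
\]
Here $v$ is the response from rest to the input $u$, and the real function $f$ is the free response to an initial state in the unstable modes. The reference is $w$, and the controller measures
\[
e=w-y=d-v,\qquad\text{where } d:=w-f .
\]

A \emph{controller} is any causal law from $e$ to $u$ for which the loop is well posed. This means that each locally bounded $d$ produces a unique locally bounded $u$, and that $u|_{[0,t]}$ depends only on $d|_{[0,t]}$. No linearity, continuity or time-invariance is assumed. An \emph{experiment} is a choice of $(w,f)$. We shall repeatedly use the following consequence:
\begin{equation}\label{eq:causal}
\text{two experiments with the same $d$ on $[0,t]$ have the same $v$ on $[0,t+\tau]$.}
\end{equation}

\begin{lem}\label{lem:zero}
If $u$ and $y$ are bounded, then for all $z\in\ZZ$ and $t\ge0$,
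\[
\int_0^tv(s)e^{-zs}ds+\int_t^\infty y(s)e^{-zs}ds=\sum_{p}\frac{a_pe^{(p-z)t}}{z-p}.
\]
\end{lem}

\begin{Proof}
The identity $\hat y=P\hat u+\sum a_p/(s-p)$ holds for large $\re s$, and hence throughout $\re s>0$. Evaluate it at $z$ and subtract $\int_0^tf(s)e^{-zs}ds$.
\end{Proof}

\subsection{performance objectives}

References are right-continuous and of bounded variation. We write $\rise(w)$ and $\fall(w)$ for the total upward and downward variation, including any jump at $t=0$.

\begin{defn}\label{def:meets}
Let $m,M\in[0,\infty]$. A controller \emph{meets} $(m,M)$ if there are $\delta>0$ and $\beta\ge0$ such that the following hold in all experiments with $|a_p|\le\delta$ for every $p$ and with $m\rise(w)+M\fall(w)<\infty$:
\begin{enumerate}
\item[(i)] $u$ is bounded, and for each $R$ the outputs with $\rise(w)+\fall(w)\le R$ are uniformly bounded;
\item[(ii)] $y(t)-w(t)\le m\rise(w)+M\fall(w)+\beta$ for all $t$.
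\end{enumerate}
\end{defn}

The constant $\delta$ may be as small, and $\beta$ as large, as the designer wishes. When $M=\infty$ only nondecreasing references are tested. Since a reference can be frozen at any time, (ii) is then equivalent to the overshoot bound
\[
\sup_ty(t)\le(1+m)\,w(\infty)+\beta .
\]

We consider three limits.
\begin{itemize}
\item $\OSu$ is the infimum of those $m$ for which some controller meets $(m,\infty)$.
\item $\OSb$ is the same infimum when the controller must also satisfy (i) and $w-y\le m\fall(w)+\beta$ for nonincreasing references.
\item $\OSl$ is the infimum of the unit-step overshoot over \emph{linear controllers}, meaning linear time-invariant stabilising controllers with zero steady-state step error.
\end{itemize}

\subsection{achievable errors and linear duality}

The step error $e_0$ of a linear controller is bounded and satisfies
\begin{equation}\label{eq:feas}
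e_0=1\text{ on }[0,\tau],\qquad \hat e_0(p)=0\ \ (p\in\PP),\qquad \hat e_0(z)=1/z\ \ (z\in\ZZ).
\end{equation}
Let $\EE$ be the set of solutions of \eqref{eq:feas} in $C_c^\infty[0,\infty)$ that equal $1$ near $[0,\tau]$. All the controllers we construct come from the following version of the Youla parametrisation, proved in Appendix A.

\begin{lem}\label{lem:real}
Let $e_0\in\EE$, and let $k\in C_c^\infty(\tau,\infty)$ have $\hat k=0$ on $\ZZ$. Let $(\kappa_r)$ be a $C^1$-bounded family in $C_c^\infty(0,\infty)$, supported in a common bounded interval, with $\hat\kappa_r=0$ on $\PP$. Let $\Phi[d](t)$ be a fixed function of the numbers $(\kappa_r*d)(t)$ that vanishes at zero and is Lipschitz for the supremum norm in $r$. Then there is a controller for which, when $f=0$,
\[
e=e_0*dw+k*\Phi[w].
\]
In the supremum norm, $u$ and $e$ are Lipschitz functions of $w$, of the $a_p$, and of disturbances at the plant input and output. The controller is linear if $k=0$.
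\end{lem}

Let $U$ and $V$ be the spaces of exponential sums with exponents in $\ZZ$ and $\PP$ respectively. For $G\in U\oplus V$ with $V$-component $\sum c_pe^{-pt}$, put
\[
\Lambda(G)=\sum_{p\in\PP}\frac{c_p}{p}\,e^{p\tau}.
\]

\begin{prop}\label{prop:lin}
For $m,M\in[0,\infty]$ the following are equivalent.
\begin{enumerate}
\item[(a)] For each $\eps>0$ some linear controller has step error in $[-m-\eps,M+\eps]$.
\item[(b)] $M\ge1$, and every $G\in U\oplus V$ satisfies
\begin{equation}\label{eq:dual}
\Lambda(G)\le\int G+m\int G^++M\int G^- .
\end{equation}
\end{enumerate}
The step errors in (a) may be taken in $\EE$.
\end{prop}

\begin{Proof}
When $e_0=1$ on $[0,\tau]$, the interpolation conditions in \eqref{eq:feas} say that
\begin{equation}\label{eq:pair}
\int e_0(\tau+s)G(s)\,ds=\int G-\Lambda(G)\qquad(G\in U\oplus V).
\end{equation}
So (a) implies (b). For the converse, apply Lemma~\ref{lem:interp} with $\varphi=1$, and then Lemma~\ref{lem:real} with $k=0$.
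\end{Proof}

For $\tau=0$ this is the duality of \cite{WH} in another form, and the density results of \cite[Section 3]{WH} show that rational controllers give the same limits. The criteria of that paper are functions of $(m,M)$: overshoot is $m$, undershoot is $M-1$, maximum amplitude is $\max(m,M)$ and fluctuation is $(m+M)/2$.

A linear controller has $e=e_0*dw$ when $f=0$. It therefore meets $(m,M)$ exactly when $-m\le e_0\le M$. In particular
\begin{equation}\label{eq:order}
\OSu\le\OSb\le\OSl,
\end{equation}
and $1+\OSl$ is the supremum of $1$ and of the values of $\Lambda$ on densities in $U\oplus V$.

\section{Dual Variables as Test Signals}

We write $y^\circ$ for the output in the experiment $w=f=0$. It is bounded for any controller that meets a specification.

\subsection{A Bound for Every Plant}

\begin{prop}\label{prop:hidden}
Let $g=\sum c_pe^{-pt}$ be a density in $V$. Let $h$ be a density in $U$, or the unit mass at $0$. Then
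\[
1+\OSu\ \ge\ \sum_p\frac{c_p}{p}\,e^{p\tau}\,\hat h(-p).
\]
\end{prop}

\begin{Proof}
Let a controller meet $(m,\infty)$. Put $W(t)=\int_{-t}^\infty g=\sum(c_p/p)e^{pt}$. For $R>0$ consider the experiment
\begin{equation}\label{eq:hidden}
f(t)=RW(t-T),\qquad w(t)=RW(\min(t-T,0)),
\end{equation}
with $T$ so large that $|a_p|\le\delta$. The reference is nondecreasing and ends at $R$. Since $d=0$ on $[0,T]$, \eqref{eq:causal} gives $v=y^\circ$ on $[0,T+\tau]$. Thus $(y-y^\circ)(T+\tau)=RW(\tau)$. Applying Lemma~\ref{lem:zero} to both experiments at $t=T+\tau$ and subtracting, we get
\begin{equation}\label{eq:moments}
\int(y-y^\circ)(T+\tau+s)\,e^{-zs}ds=R\sum_p\frac{c_p}{p}\,\frac{e^{p\tau}}{z-p}\qquad(z\in\ZZ).
\end{equation}
Hence the average of $(y-y^\circ)(T+\tau+\cdot)$ against $h$ equals $R$ times the sum in the statement. This average is at most $(1+m)R+\beta+\|y^\circ\|_\infty$. Let $R\to\infty$.
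\end{Proof}

\begin{remark}
If the controller produces $u=0$ from $e=0$, then $y^\circ=0$ and no limit in $R$ is needed. The bound then holds for references of any prescribed height, with arbitrarily small initial state.
\end{remark}

\subsection{Plants with at Most One Zero}

The experiment \eqref{eq:hidden} tests only dual variables that are convolutions $g*h$. To reach the others we use a family of experiments that share a visible component.

\begin{prop}\label{prop:sliding}
Suppose some controller meets $(m,M)$. Then $M\ge1$, and \eqref{eq:dual} holds for every $G\in V$. It also holds for every $G=g+ce^{-zt}$ with $g\in V$, $c\in\R$ and $z\in\ZZ$ real.
\end{prop}

\begin{Proof}
If $M<\infty$, a step of height $-R$ with $f=0$ gives $R\le MR+\beta$ at $t=0$. So $M\ge1$.

Let $\Gamma$ denote the right side of \eqref{eq:dual}; we may assume it is finite. If $G=g\in V$, use \eqref{eq:hidden}. There $\rise(w)\le R\int g^+$ and $\fall(w)\le R\int g^-$, so
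\[
R\Lambda(g)+y^\circ(T+\tau)=y(T+\tau)\le R\Gamma+\beta .
\]
Letting $R\to\infty$ gives $\Lambda(g)\le\Gamma$.

Now let $G=g+ce^{-zt}$ with $g=\sum c_pe^{-pt}$. Fix $N>0$. For each $\sigma\in[T,T+N]$ define
\[
w_\sigma(t)=e^{z(\sigma-T)}\int_{(\sigma-t)^+}^\infty G,\qquad
f_\sigma(t)=e^{z(\sigma-T)}\int_{\sigma-t}^\infty g .
\]
The coefficients of $f_\sigma$ are at most $e^{zN}|c_p/p|e^{-T\re p}$ in modulus. Choose $T$ so that they are all at most $\delta$. The rise and fall of $w_\sigma$ are at most $e^{z(\sigma-T)}\int G^\pm$. By Definition~\ref{def:meets}(ii), the output satisfies
\begin{equation}\label{eq:ysigma}
y_\sigma(t)\le e^{z(\sigma-T)}\Gamma+\beta\qquad(t\ge\sigma).
\end{equation}

For $t\le\sigma$ we have $w_\sigma(t)-f_\sigma(t)=(c/z)e^{z(t-T)}$, which does not depend on $\sigma$. By \eqref{eq:causal}, a single function $v$ is the forced response of experiment $\sigma$ on $[0,\sigma+\tau]$, for every $\sigma$. Since $f_\sigma(\sigma+\tau)=e^{z(\sigma-T)}\Lambda(G)$, \eqref{eq:ysigma} gives
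\[
v(\sigma+\tau)\le e^{z(\sigma-T)}\big(\Gamma-\Lambda(G)\big)+\beta .
\]
Put $I(\sigma)=\int_0^{\sigma+\tau}v(t)e^{-z(t-T-\tau)}dt$. Integrating the last inequality,
\begin{equation}\label{eq:drift}
I(T+N)-I(T)\le N\big(\Gamma-\Lambda(G)\big)+\beta/z .
\end{equation}

On the other hand, Lemma~\ref{lem:zero} for experiment $\sigma$ at $t=\sigma+\tau$ gives
\[
I(\sigma)=C-e^{-z(\sigma-T)}\int y_\sigma(\sigma+\tau+s)e^{-zs}ds,\qquad
C=\sum_p\frac{c_p}{p}\,\frac{e^{p\tau}}{z-p}.
\]
By \eqref{eq:ysigma}, $I(T+N)\ge C-(\Gamma+\beta)/z$. The variation of $w_T$ is at most $\int|G|$, so Definition~\ref{def:meets}(i) gives $|y_T|\le Y$ with $Y$ independent of $T$ and $N$. Hence $I(T)\le C+Y/z$. Combining these bounds with \eqref{eq:drift},
\[
N\big(\Lambda(G)-\Gamma\big)\le(\Gamma+2\beta+Y)/z .
\]
As $N$ is arbitrary, $\Lambda(G)\le\Gamma$.
\end{Proof}

\begin{thm}\label{thm:onezero}
Let the plant have at most one right half-plane zero, with any delay and any number of real or complex unstable poles. If some causal controller meets $(m,M)$, then for each $\eps>0$ a linear controller meets $(m+\eps,M+\eps)$. In particular
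\[
\OSu=\OSb=\OSl .
\]
\end{thm}

\begin{Proof}
A single zero is real, so Proposition~\ref{prop:sliding} gives condition (b) of Proposition~\ref{prop:lin}.
\end{Proof}

For these plants, then, the linear limits on overshoot, undershoot, amplitude and fluctuation, and every trade-off among them, bind all causal controllers in the sense of Definition~\ref{def:meets}.

\subsection{Analytical Results for Plants of Any Order}

We need two lemmas, whose proofs are in Appendices B and C.

\begin{lem}\label{lem:steep}
Let $0<p_1<\dots<p_n$. There is a density $g$ in the span of the $e^{-p_it}$ that is nonnegative on $\R$, nonincreasing on $(-\infty,0]$, and satisfies $g(0)\ge\frac19\sum p_i$.
\end{lem}

\begin{lem}\label{lem:allpass}
Let $B(s)=\prod(z_j-s)/(z_j+s)$ with distinct $z_j>0$. Then the inverse transform of $(1-B(s))/s$ is nonnegative.
\end{lem}

\begin{thm}\label{thm:product}
\begin{enumerate}
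\item[(a)] Let $p_1,\dots,p_n$ be any distinct real elements of $\PP$, and let $z_1,\dots,z_l$ $(l\ge0)$ be distinct real elements of $\ZZ$ larger than all of them. Then
\[
\OSu\ \ge\ \frac19\Big(\sum_ip_i\Big)\Big(\tau+\sum_j\frac1{z_j}\Big).
\]
\item[(b)] Let $\ZZ$ be real, and suppose that $X:=\big(\sum_{\PP}\re p\big)\big(\tau+\sum_{\ZZ}1/z\big)<1$. Then $\OSl\le4X(1+X)/(1-X)$.
\end{enumerate}
Consequently, if $\PP$ and $\ZZ$ are both real and $X<1$,
\[
\frac X9\ \le\ \OSu\ \le\ \OSb\ \le\ \OSl\ \le\ 4X\,\frac{1+X}{1-X}.
\]
\end{thm}

\begin{Proof}
(a) Take $g$ from Lemma~\ref{lem:steep}. Then $W(t)=\int_{-t}^\infty g\ge1+g(0)t$ for $t\ge0$. Let $h$ be the convolution of the densities $z_je^{-z_jt}$, or the unit mass at $0$ if $l=0$. Its mean is $\sum1/z_j$. Since every $z_j$ exceeds every $p_i$, we have $\hat h(-p_i)=\int e^{p_is}h(s)\,ds$. Proposition~\ref{prop:hidden} now gives
\[
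1+\OSu\ge\int W(\tau+s)h(s)\,ds\ge1+g(0)\Big(\tau+\sum_j\frac1{z_j}\Big).
\]

(b) If $\PP$ is empty then $\Lambda=0$ and $\OSl=0$. Otherwise put $\alpha=\sum\re p$. The condition $X<1$ gives $\alpha<z$ for every $z\in\ZZ$. Define
\[
F(s)=e^{s\tau}\prod_{\ZZ}\frac{z+s}{z-s},\qquad B_{\PP}(s)=\prod_{\PP}\frac{s-p}{s+\bar p}.
\]
Let $E$ be the inverse transform of $(1-1/F(s))/s$. Then $E=1$ on $[0,\tau]$, $\hat E(z)=1/z$ on $\ZZ$, and $\int E=\tau+2\sum1/z$. By Lemma~\ref{lem:allpass}, $E\ge0$. It remains to correct $E$ at the poles.

Let $A=-d/dt$ act on the complex span of the $e^{-pt}$ in $L^2(0,\infty)$. Since $2\re\langle Ax,x\rangle=|x(0)|^2$, the Hermitian part of $A$ is nonnegative. Its trace is $\alpha$, so $\re\langle Ax,x\rangle\le\alpha\|x\|^2$. It follows that $\|e^{\tau A}\|\le e^{\tau\alpha}$ and $\|(z-A)x\|\ge(z-\alpha)\|x\|$. Therefore
\[
\|(z+A)x\|^2=\|(z-A)x\|^2+4z\re\langle Ax,x\rangle
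\le\Big(\frac{z+\alpha}{z-\alpha}\Big)^2\|(z-A)x\|^2 .
\]
Thus $\|F(A)\|\le F(\alpha)$. In the basis $e^{-pt}$ this says that the matrix
\[
\left[\frac{F(\alpha)^2-F(p)\overline{F(q)}}{p+\bar q}\right]_{p,q\in\PP}
\]
is positive semidefinite. By Pick's theorem there is a function $Q$, analytic in $\re s>0$, with $|Q|\le F(\alpha)$ and $Q=F$ on $\PP$. After averaging with $\overline{Q(\bar s)}$ we may take it real on the real axis.

The function $(1-B_{\PP})^2Q/F$ equals $1$ on $\PP$ and $0$ on $\ZZ$. It is $e^{-s\tau}$ times a function in the Hardy space $H^1$, and
\[
\frac1{2\pi}\int_\R|1-B_{\PP}(i\omega)|^2d\omega=2\alpha .
\]
Its inverse transform $k$ therefore vanishes on $[0,\tau]$ and satisfies $|k|\le2\alpha F(\alpha)$. The bounded function $e_0=E-E*k$ satisfies \eqref{eq:feas}, and
\[
e_0\ge-2\alpha F(\alpha)\int E\ge-4XF(\alpha).
\]
By \eqref{eq:pair} and Proposition~\ref{prop:lin}, $\OSl\le4XF(\alpha)$. Finally, $\operatorname{artanh}$ is superadditive on $[0,1)$, so
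\[
\log F(\alpha)=\tau\alpha+2\sum\operatorname{artanh}(\alpha/z)\le2\operatorname{artanh}X=\log\frac{1+X}{1-X}.
\]

For the last assertion, $X<1$ forces every zero to exceed every pole, so (a) applies to all of them.
\end{Proof}

\begin{remark}
The constant $1/9$ cannot be raised above $1/2$. Take no zeros and two poles $p_1<p_2$. The densities in $V$ are mixtures of $p_2e^{-p_2t}$ and of the convolution of this with $p_1e^{-p_1t}$. On these, $\Lambda$ equals $e^{p_2\tau}$ and $(p_2e^{p_1\tau}-p_1e^{p_2\tau})/(p_2-p_1)\le1$. All three limits thus equal $e^{p_2\tau}-1$, whose ratio to $X$ tends to $1/2$ as $\tau\to0$ and $p_1\to p_2$.
\end{remark}

\subsection{Oscillatory Zeros}

Let $\gamma$ be the smallest real element of $\PP\cup\ZZ$. By \cite[Theorem 4.5]{WH}, linear controllers can disregard oscillatory poles and zeros to the left of $\gamma$. The next theorem shows that, given a real unstable pole, nonlinear controllers cannot disregard any zero to the right of $\gamma$ when both directions of motion count.

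\begin{thm}\label{thm:zero}
Suppose the plant has a real unstable pole, and that no non-real element of $\PP\cup\ZZ$ has real part $\gamma$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\OSb=0$;
\item[(b)] $\OSl=0$;
\item[(c)] $\tau=0$, and no zero has real part greater than $\gamma$.
\end{enumerate}
\end{thm}

\begin{Proof}
Assume (c), and let $G\in U\oplus V$ be a density. By (E2), $G$ has no exponent with real part less than $\gamma$. Its $U$-component is therefore $ce^{-\gamma t}$, and $c\ge0$ because this is the slowest mode. So $\Lambda(G)=1-c/\gamma\le1$, which proves (b). By \eqref{eq:order}, (b) implies (a).

Let $p$ be the smallest real unstable pole. Proposition~\ref{prop:hidden} gives $\OSb\ge e^{p\tau}-1$, so (a) forces $\tau=0$. With $\tau=0$, take $L>\OSb$ and a controller that achieves $L$ in both directions. Run \eqref{eq:hidden} with $g=pe^{-pt}$. Then $e(T+s)\ge-LR-\beta$ for $s\ge0$.

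In this experiment $d(t)=-R(e^{p(t-T)}-1)^+$. The same $d$ arises on $[0,T+s]$ from $f=0$ and the nonincreasing reference $d(\min(t,T+s))$. The two experiments have the same error at time $T+s$, so also $e(T+s)\le LR(e^{ps}-1)+\beta$. Put $\psi(s)=e(T+s)/R$. Given $\eta>0$, these bounds and \eqref{eq:moments} show that for large $R$,
\begin{equation}\label{eq:sandwich}
-L-\eta\le\psi(s)\le L(e^{ps}-1)+\eta,\qquad
\Big|\hat\psi(z)-\frac1z+\frac1{z-p}\Big|\le\eta\quad(z\in\ZZ).
\end{equation}

Under (a) we may let $L,\eta\to0$, and then $\psi\to0$ locally uniformly. Suppose a zero $z$ has $\re z>\gamma$. If $\gamma=p$, the bound $|\psi|\le Le^{ps}+\eta$ gives $\hat\psi(z)\to0$. If $\gamma\in\ZZ$, then $\int|\psi|e^{-\gamma s}ds\le\hat\psi(\gamma)+2(L+\eta)/\gamma$ stays bounded, and again $\hat\psi(z)\to0$. Both cases contradict \eqref{eq:sandwich}, because $1/z\ne1/(z-p)$.
\end{Proof}

When only rising references count, the real poles cease to restrict which zeros can be disregarded.

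\begin{thm}\label{thm:osc}
Suppose that $\ZZ$ has no real element, or that it has exactly one, $z$, and all its other elements have real part less than $z$. Then $\OSu$ equals the linear limit for the same delay and poles with the non-real zeros deleted. In particular $\OSu=0$ if $\tau=0$ and $\ZZ$ has no real element.
\end{thm}

\begin{Proof}
Call this reduced linear limit $L$. Proposition~\ref{prop:sliding} gives $\OSu\ge L$. For the converse, fix $\eps>0$. Take $e_0\ge-L-\eps$ in the class $\EE$ of the reduced data, and any $e_1$ in the class $\EE$ of the full plant.

We first find $k_1,k_2\in C_c^\infty(\tau,\infty)$, with $\int k_i^-$ arbitrarily small, such that $\hat k_i(\zeta)=(-1)^i$ at every non-real zero $\zeta$, and $\hat k_i(z)=0$ if $z$ is present. The vectors $(\hat k(\zeta))_\zeta$ with $0\le k\in C_c^\infty(\tau,\infty)$ form a convex cone. By (E2) it lies in no half-space, so it contains every conjugate-symmetric vector $b$. Using fixed preimages of a basis and of its negatives, we can also ensure $\int k\le C|b|$.

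If there is no real zero, this already gives $k_i$. Otherwise realise the vector $((-1)^ie^{\zeta T})_\zeta$ and translate $k$ to the right by $T$. The values at the $\zeta$ become $(-1)^i$. The value at $z$ tends to $0$ as $T\to\infty$, because $\re\zeta<z$. Cancel it with a small multiple of a fixed function whose transform is $1$ at $z$ and $0$ at each $\zeta$.

Now $e_2=e_0-k_2*(e_0-e_1)$ lies in $\EE$ for the full plant, and $\hat k_1+\hat k_2=0$ on $\ZZ$. Put $q=(e_0-e_1)*dw=(e_0-e_1)'*w$. Apply Lemma~\ref{lem:real} with the single kernel $\kappa=(e_0-e_1)'$ and $\Phi[w]=q^+$. We obtain a controller with
\[
e=e_2*dw+(k_1+k_2)*q^+=e_0*dw+k_1*q^++k_2*q^-
\]
when $f=0$. For nondecreasing $w$ we have $|q|\le\|e_0-e_1\|_\infty w(\infty)$. If the $\int k_i^-$ are small enough, then $e\ge-(L+2\eps)w(\infty)$. The Lipschitz property in Lemma~\ref{lem:real} supplies condition (i) and the constant $\beta$.
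\end{Proof}

\subsection{Plants with One Unstable Pole}

For a single pole, Proposition~\ref{prop:hidden} is exact. The controller below splits the velocity of the reference in two. The part that could be a free motion of the plant receives a feedback response, and the remainder receives a response that need not respect the pole.

\begin{thm}\label{thm:onepole}
Let $\PP=\{p\}$, with any delay and any right half-plane zeros. Then
\[
1+\OSu=e^{p\tau}\sup_h\hat h(-p),
\]
where $h$ ranges over the densities in $U$ and the unit mass at $0$. The limit is approached by time-invariant controllers with the stability property of Lemma~\ref{lem:real}.
\end{thm}

\begin{Proof}
Write the right side as $1+L$. Proposition~\ref{prop:hidden} gives $\OSu\ge L$.

\emph{Two linear responses.} Fix $\eps>0$. Apply Lemma~\ref{lem:interp} with $S=U$, $\varphi(t)=1-e^{pt}$, $(m,M)=(L,\infty)$ and $\ell(h)=\int h-e^{p\tau}\hat h(-p)$. It gives $\psi\ge-L-\eps$ with $\psi(0)=0$ and $\hat\psi(z)=1/z-1/(z-p)$ on $\ZZ$. The function $e_0=\psi-\psi'/p$ equals $1$ near $[0,\tau]$ and has transform $(1-s/p)\hat\psi(s)$. So $e_0\in\EE$.

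The same lemma, with $\varphi=1$, $(m,M)=(0,\infty)$ and $\ell(h)=\int h$, gives $e_1\ge-\eps$ with $\hat e_1(z)=1/z$ on $\ZZ$. Then $k=e_1-e_0$ lies in $C_c^\infty(\tau,\infty)$, and $\hat k=0$ on $\ZZ$.

\emph{The splitting.} Let $\rho\in C_c^\infty(0,\infty)$ be a probability density supported so close to $0$ that $e_0-\rho*e_0\ge-\eps$. This is possible because the only jump of $e_0$, at $t=0$, is upward. Put $j=\rho*dw=\rho'*w$. For $H>0$ define
\[
b(t)=\frac1H\int_0^H\min_{0\le r\le\sigma}e^{pr}j(t-r)\,d\sigma,\qquad a=j-b .
\]
Then
\[
a=\frac1H\int_0^H\max_{0\le r\le\sigma}(\kappa_r*w)\,d\sigma,\qquad \kappa_r=\rho'-e^{pr}\rho'(\cdot-r),
\]
and $\hat\kappa_r(p)=0$. Lemma~\ref{lem:real}, with $\Phi[w]=a$, gives a controller for which, when $f=0$,
\begin{equation}\label{eq:split}
e=e_0*dw+(e_1-e_0)*a=(e_0-\rho*e_0)*dw+e_1*a+e_0*b .
\end{equation}

\emph{The estimate.} Let $w$ be nondecreasing. Then $0\le a,b\le j$, so each of the first two terms on the right of \eqref{eq:split} is at least $-\eps w(t)$. The function $b$ is locally Lipschitz, and
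\[
e^{-pt}b(t)=\frac1H\int_{t-H}^t\ \min_{s\le r\le t}e^{-pr}j(r)\ ds .
\]
The integrand is nonnegative, nonincreasing in $t$, and at most $e^{-ps}j(s)$. Hence $b'-pb\le j/H$ almost everywhere.

Put $c=b-b'/p$. Then $\int_0^tc^-\le w(t)/(pH)$ and $\int_0^tc\le\int_0^tb\le w(t)$, so $\int_0^tc^+\le(1+1/(pH))w(t)$. Since $\psi(0)=b(0)=0$, integration by parts gives $e_0*b=\psi*c$. Therefore
\[
-e(t)\le\Big[2\eps+(L+\eps)\Big(1+\frac1{pH}\Big)+\frac{\|\psi\|_\infty}{pH}\Big]w(t).
\]
For large $H$ the bracket is at most $L+4\eps$. As before, Lemma~\ref{lem:real} supplies condition (i) and $\beta$.
\end{Proof}

\begin{exmp}
With one pole $p$ and one zero $z>p$, all three limits equal $ze^{p\tau}/(z-p)-1$. For $\tau=0$ this is the value $p/(z-p)$ of \cite[Proposition 4.6]{WH}.
\end{exmp}

\begin{exmp}
Theorem~\ref{thm:onezero} fails for two zeros. Let $\tau=0$, $\PP=\{1\}$ and $\ZZ=\{2,3\}$. The extreme densities in $U$ are $3e^{-3t}$ and $6(e^{-2t}-e^{-3t})$, so $\OSu=2$.

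On $U\oplus V$ we have $\Lambda(G)=4\int G-\frac92G(\log\frac32)$, and the density $e^{-t}(3e^{-t}-2)^2$ vanishes at $\log\frac32$. So $\OSl=3$. Integrating \eqref{eq:sandwich} against $e^{-3s}-\frac23e^{-2s}$ and letting $\eta\to0$ gives $1/6\le L/18$. Thus $\OSb=3$ as well, and the advantage is confined to one direction of motion.

With $\ZZ=\{2\pm i\}$ instead, Theorems~\ref{thm:zero} and~\ref{thm:osc} give $\OSu=0<\OSb$.
\end{exmp}

\section{Conclusions}

Once overshoot is required to be small for all monotone references and small initial states, the dual variables of the linear theory become experiments that can be run on any error-feedback controller. With at most one right half-plane zero they show that the linear limit cannot be improved. With real right half-plane poles and zeros and $X\le1/2$, the linear and nonlinear limits all lie between $X/9$ and $12X$, at every plant order. We have not determined the best constants in this estimate, nor whether $\OSb$ can be strictly smaller than $\OSl$.

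\section{Appendix A: Proof of Lemma~\ref{lem:real}}

Put $\theta=-e_0'\in C_c^\infty(\tau,\infty)$. Then $\hat\theta=1-s\hat e_0$ equals $1$ on $\PP$ and $0$ on $\ZZ$.

Let $\theta^\flat$ and $k^\flat$ be the inverse transforms of $\hat\theta/P$ and $\hat k/P$. Transforms of $C_c^\infty(0,\infty)$ functions remain of that form when multiplied by a polynomial, or divided by $s-z$ at a zero $z$. The remaining factors of $1/P_0$ are stable. So $\theta^\flat$ and $k^\flat$ are smooth, decay exponentially and vanish near $0$, and their transforms vanish on $\PP$. Define
\[
u=\theta^\flat*d-k^\flat*\Phi[d],\qquad d=e+Pu .
\]
Because the kernels vanish near $0$, these equations determine $u$ from $e$ on successive intervals of a fixed length, and the loop is well posed. We have $v=\theta*d-k*\Phi[d]$, so
\[
e=(d-\theta*d)+k*\Phi[d].
\]
For $d=w$ the first term is $e_0*dw$.

The signal $d$ enters $u$ and $e$ only through the stable filters $1-\hat\theta$, $\hat\theta/P$ and $\hat\kappa_r$, all of which vanish on $\PP$. Each of them therefore maps $e^{pt}$ to a bounded function and has a stable product with $P$, uniformly in $r$. With disturbances $n_1$ and $n_2$ at the plant input and output, $d=w-f-Pn_1-n_2$. The Lipschitz bounds follow. \hfill$\Box$

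\section{Appendix B: Proof of Lemma~\ref{lem:steep}}

Put $\alpha=\sum p_i$.

\emph{Selection of exponents.} Choose $j$ to minimise $\sum_{i<j}p_i-3p_j$, and put $a=p_j$. Comparison with the index $1$ gives $\sum_{i<j}p_i\le3a$. Comparison with $k>j$ gives $\sum_{j\le i<k}p_i\ge3(p_k-a)$. Hence
\[
\sum_{a\le p_i\le x}p_i\ge3(x-a)\qquad(a\le x\le\alpha/3).
\]
Indeed, for $x\ge p_n$ this follows from the first comparison. For $x<p_n$ it follows from the second, with $k$ the first index such that $p_k>x$.

Let $Q$ be $\{p_j,\dots,p_n\}$, with $p_j$ removed if necessary so that it has an odd number $2r+1$ of elements. Then $\min Q\ge a$, and
\begin{equation}\label{eq:mass}
\sum_{q\in Q,\ q\le x}q\ \ge\ 3x-4a\ \ge\ \tfrac53x\qquad(3a\le x\le\alpha/3).
\end{equation}

\emph{Construction of $g$.} Take the nodes and weights of (E3) for $Q$. Some nonzero $g$ with exponents in $Q$ has double zeros at $t_1,\dots,t_r$. By (E1) it has no further zeros, so we may normalise it to have $g\ge0$ on $\R$ and $\int g=1$. The quadrature (E3) gives $\omega_0\,g(0)=1$.

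If $r=0$, then $g$ is a decreasing exponential. If $r\ge1$, then $g'$ vanishes at $t_1,\dots,t_r$, between consecutive ones, and once beyond $t_r$. These are $2r$ zeros, so there are no others, and $g$ decreases on $(-\infty,t_1]$. It remains to prove that $\omega_0\le9/\alpha$.

\emph{The quadrature at small arguments.} Put
\[
N(s)=\sum_k\omega_ke^{-st_k},\qquad \Psi(s)=sN(s).
\]
Then $\Psi=1$ on $Q$, and $\Psi=1$ has no other positive root. For otherwise the quadrature would be exact for $2r+2$ exponentials. Their span contains a nonzero function with a zero at $0$ and double zeros at $t_1,\dots,t_r$. By (E1) it has one sign on $(0,\infty)$, yet its integral would vanish.

Since $\Psi(0)=0$, we get $\Psi\le1$ on $[0,a]$. Since $N$ is nonincreasing, $\Psi\le3$ on $[0,3a]$.

\emph{A maximum argument.} Let $K$ be the maximum of $\Psi$ on $[0,\alpha/3]$, attained at $x$. Suppose $K>3$. Then $x>3a$. Consider
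\[
D(s)=\frac{s\,(\Psi(s)-1)}{s+2x}
\]
on the disc $|s-x|\le x$. At a boundary point $s\ne0$, put $\xi=\re s\in(0,2x]$. Then $|s|^2=2x\xi$ and $|N(s)|\le N(\xi)\le K/\min(\xi,x)$. So
\[
|s\Psi(s)|\le2K\max(x,\xi)\le K(2x+\xi)\le K|s+2x| .
\]
Also $|s+2x|^2=3|s|^2+4x^2\ge4|s|^2$. Thus $|D|\le K+\frac12$ on the boundary.

The function $D$ is analytic on the closed disc and vanishes on $Q$. Jensen's inequality and \eqref{eq:mass} give
\[
\frac{K-1}3=D(x)\le\Big(K+\frac12\Big)\prod_{q\in Q,\ q\le x}\Big(1-\frac qx\Big)
\le\Big(K+\frac12\Big)e^{-5/3}<\frac4{21}\Big(K+\frac12\Big).
\]
This says $K<3$, a contradiction. Hence $K\le3$, and $\omega_0\le N(\alpha/3)\le9/\alpha$. \hfill$\Box$

\section{Appendix C: Proof of Lemma~\ref{lem:allpass}}

Let $E$ be the inverse transform, and suppose first that there are $2r+1$ zeros. By partial fractions,
\[
E(t)=2\sum_ie^{-z_it}\prod_{j\ne i}R_{ij}^{-1},\qquad R_{ij}=\frac{z_i-z_j}{z_i+z_j}.
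\]
Put $\phi_i(t)=e^{-z_it}$, and let $\Delta(t;t_1,\dots,t_r)$ be the determinant whose $i$th row is
\[
\big(\phi_i(t),\ \phi_i(t_1),\ \phi_i'(t_1),\ \dots,\ \phi_i(t_r),\ \phi_i'(t_r)\big).
\]
By (E1), $\det[\phi_i(s_j)]$ has a fixed sign for $s_1<\dots<s_{2r+1}$. Passing to confluent limits, and noting that moving a pair of columns is an even permutation, we see that $\Delta$ never changes sign.

We use two classical identities. The first is de Bruijn's formula \cite{dB}. For $2r$ of the functions $\phi_i$, it states that the integral over $(0,\infty)^r$ of the determinant with columns $\phi(t_1),\phi'(t_1),\dots,\phi(t_r),\phi'(t_r)$ equals
\[
r!\operatorname{Pf}\Big[\int(\phi_i\phi_j'-\phi_j\phi_i')\Big]=r!\operatorname{Pf}[R_{ij}].
\]
The second is Schur's identity $\operatorname{Pf}[R_{ij}]=\prod_{i<j}R_{ij}$ \cite[Section III.8]{Mac}. Expanding $\Delta$ along its first column therefore gives
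\[
\int_{(0,\infty)^r}\Delta\,dt_1\cdots dt_r=\frac{r!}2\Big(\prod_{i<j}R_{ij}\Big)E(t).
\]
So $E$ does not change sign. Since $\int E=2\sum1/z_j>0$, it is nonnegative.

For an even number of zeros, append a further zero $z$. This adds $2B(s)/(s+z)$ to the transform. The inverse transform of the added term tends to $0$ at each $t>0$ as $z\to\infty$, so nonnegativity passes to the limit. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BHC} O. Beker, C. V. Hollot and Y. Chait, Plant with integrator: an example of reset control overcoming limitations of linear feedback, \emph{IEEE Trans. Automat. Control} 46 (2001).

\bibitem{dB} N. G. de Bruijn, On some multiple integrals involving determinants, \emph{J. Indian Math. Soc.} 19 (1955).

\bibitem{DS} M. A. Dahleh and J. S. Shamma, Rejection of persistent bounded disturbances: nonlinear controllers, \emph{Systems Control Lett.} 18 (1992).

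\bibitem{EHHN} S. van den Eijnden, M. Heertjes, W. Heemels and H. Nijmeijer, Hybrid integrator-gain systems: a remedy for overshoot limitations in linear control?, \emph{IEEE Control Systems Lett.} 4 (2020).

\bibitem{Erd} T. Erd\'elyi, Newman's inequality for increasing exponential sums, in \emph{Number Theory and Polynomials}, London Math. Soc. Lecture Note Ser. 352, 2008.

\bibitem{FL} J. S. Freudenberg and D. P. Looze, Right half plane poles and zeros and design tradeoffs in feedback systems, \emph{IEEE Trans. Automat. Control} 30 (1985).

\bibitem{HEHW} R. D. Hill, A. C. Eberhard, R. B. Wenczel and M. E. Halpern, Fundamental limitations on the time-domain shaping of response to a fixed input, \emph{IEEE Trans. Automat. Control} 47 (2002).

\bibitem{HWN} B. Hunnekens, N. van de Wouw and D. Ne\v si\'c, Overcoming a fundamental time-domain performance limitation by nonlinear control, \emph{Automatica} 67 (2016).

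\bibitem{KS} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems}, Interscience, 1966.

\bibitem{KP} P. P. Khargonekar and K. Poolla, Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers, \emph{Systems Control Lett.} 6 (1986).

\bibitem{Mac} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.

\bibitem{Mid} R. H. Middleton, Trade-offs in linear control system design, \emph{Automatica} 27 (1991).

\bibitem{QD} L. Qiu and E. J. Davison, Performance limitations of non-minimum phase systems in the servomechanism problem, \emph{Automatica} 29 (1993).

\bibitem{St} A. A. Stoorvogel, Nonlinear $L_1$ optimal controllers for linear systems, \emph{IEEE Trans. Automat. Control} 40 (1995).

\bibitem{WH} R. B. Wenczel and R. D. Hill, Continuous-time performance limitations for overshoot and related tracking measures, arXiv:1103.4198 (2011).

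\bibitem{ZNTH} G. Zhao, D. Ne\v si\'c, Y. Tan and C. Hua, Overcoming overshoot performance limitations of linear systems with reset control, \emph{Automatica} 101 (2019).

\end{thebibliography}

\end{document}
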